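# The Simplex Method Along a Straight Line: Quasi-Polynomial Bounds for Uncapacitated Network Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a vertex-edge incidence matrix with $m$ rows. We show that, for every real $b$, every $\theta$-monotone path on the polyhedron $\{(x,\theta): Ax=b+\theta\mathbf 1,\ x\ge 0\}$ has length $m^{O(\log m)}$, and that this order is attained. Hence Phase I with a single artificial column makes $m^{O(\log m)}$ nondegenerate pivots under every pivot rule. Likewise, the linear parametric dual simplex algorithm solves the uncapacitated minimum cost flow problem in $m^{O(\log m)}$ pivots, if it starts from a shortest path tree and breaks ties lexicographically. This algorithm can need $m^{\Omega(\log m/\log\log m)}$ pivots, and the same lower bound holds for every nonzero direction fixed in advance of the instance.

---

Let $A$ be the vertex-edge incidence matrix of a directed graph on the vertices $0,1,\dots,m$, with the row of vertex $0$ deleted. For real vectors $b$ and $c$, the uncapacitated minimum cost flow problem is

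$$\text{Minimize } cx\quad\text{subject to}\quad Ax=b,\ \ x\ge 0. \tag{1}$$

Capacities can be removed in the usual way, at the price of one new vertex per edge. We study simplex methods that move through the polyhedron

$$P=\{(x,\theta): Ax=b+\theta d,\ \ x\ge 0\}, \tag{2}$$

mainly when $d$ is the all-ones vector $\mathbf 1$. Two classical methods do so. One is Phase I with a single artificial variable, which minimizes $\theta$; see Chvátal (1983). The other is the parametric method of Gass and Saaty (1955), applied to the right-hand side.

Zadeh (1973) gave networks on which the parametric method makes exponentially many pivots when $d$ is a unit vector. Orlin (1983) obtained a polynomial bound by replacing the line $b+\theta d$ with a path built from the binary digits of $b$. Strongly polynomial network simplex algorithms were then given by Orlin (1984, 1997) and by Orlin, Plotkin and Tardos (1993), using specially designed pivot rules. Dadush and Hähnle (2016) obtained polynomial expected bounds for randomly perturbed lines. Blanchard, De Loera and Louveaux (2021) studied longest monotone paths, which bound all pivot rules at once.

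Here we determine how much of this machinery is needed to avoid exponential behavior. For $d=\mathbf 1$, none of it is: every monotone path on $P$ has length $m^{O(\log m)}$ (Theorem 1), and this order is best possible (Theorem 2). The bound carries over to both classical methods (Theorems 3 and 4). We know of no earlier subexponential bound in $m$ for either. On the other hand, no fixed direction gives a polynomial parametric algorithm (Theorems 5 and 6). Thus the non-linear path of Orlin (1983) cannot be replaced by a line of fixed direction, but the simplest line loses only a quasi-polynomial factor.

Two ideas are borrowed. That an edge with a large flow stays basic and may be contracted is familiar from Orlin (1984). Repeating a smaller instance many times follows the pattern of Carstensen (1983) and Mulmuley and Shah (2001), who showed that the quasi-polynomial bound of Gusfield (1980) for parametric shortest paths is tight.

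## 2. Preliminaries: Monotone Paths

We call vertex $0$ the *root*. The column of an edge $(i,j)$ has a $1$ in row $i$ and a $-1$ in row $j$. Thus $b_i+\theta d_i$ is the supply of vertex $i$, and we call $d_i$ its *rate*. For $S\subseteq\{1,\dots,m\}$, let $b(S)$ and $d(S)$ be the sums over $S$. An edge *crosses* $S$ if exactly one of its ends is in $S$. The net flow out of $S$ is $b(S)+\theta d(S)$.

For an edge $e$ of a spanning tree, let $S_e$ be the set of vertices that $e$ separates from the root. The edge is *upward* if it leaves $S_e$, and *downward* otherwise. Its basic flow is $b(S_e)+\theta d(S_e)$ in the first case and the negative of this in the second.

A *monotone path* on $P$ is a sequence of extreme points, consecutive ones being adjacent, along which $\theta$ is strictly monotone. Let $\Theta$ be the set of values of $\theta$ at these extreme points. Linear interpolation gives a flow $x(\theta)$ for each $\theta$ in $\Omega=[\min\Theta,\max\Theta]$.

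Suppose that $d\neq 0$ is integral, and let $D=\sum_i|d_i|$. We need two properties.

(3.1) Each $x(\theta)$ is positive on at most $m$ edges, and $|x_e(\theta)-x_e(\tau)|\le D|\theta-\tau|$ for all $e$ and all $\theta,\tau\in\Omega$.

(3.2) For each $\theta\in\Theta$ there is a set $S$ with $|d(S)|\ge1$ such that $x(\theta)$ is zero on every edge crossing $S$. In particular, $\theta=-b(S)/d(S)$.

To see (3.1), consider a one-dimensional face of $P$ on which $\theta$ varies. Its support is a forest, since a cycle would give a second direction in the face. On a forest, the derivative of each edge flow is $\pm d(S)$ for some set $S$.

To see (3.2), note that at an extreme point the columns of the support, together with $d$, are linearly independent. Hence some component $S$ of the support misses the root and has $d(S)\ne0$.

## 3. The Length of a Monotone Path

THEOREM 1. *Let $b$ be real, let $d\ne0$ be integral, and let $k$ be the number of vertices with $d_i\le0$. Then every monotone path on $P$ has at most*

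$$2^k\bigl(6m^3D\ln(2mD)\bigr)^{1+\lfloor\log_2m\rfloor} \tag{4}$$

*extreme points. For $d=\mathbf 1$ this number is $m^{(4+o(1))\log_2m}$.*

PROOF. Let $I\subseteq\Omega$ be a nonempty closed interval, and let $|I|$ be its length. An edge *persists* on $I$ if its flow is positive throughout $I$. The *blocks* of $I$ are the components, other than that of the root, of the graph of edges that persist on $I$. If $J\subseteq I$, then every block of $J$ is a union of blocks of $I$.

A block is *plain* if all of its vertices have positive rate. Let $g(I)$ be the number of plain blocks. A plain block $R$ has zero net supply only at $\tau_R=-b(R)/d(R)$. The first lemma shows that away from this value it must merge with a neighbor.

LEMMA 1. *Let $R$ be a plain block of $I$, and let $J\subseteq I$ be a closed interval. If $|\theta-\tau_R|>mD|J|$ for some $\theta\in J$, then $R$ is not a block of $J$.*

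PROOF. The net flow out of $R$ at $\theta$ is $(\theta-\tau_R)d(R)$, which exceeds $mD|J|$ in absolute value. At most $m$ edges carry flow, so some edge crossing $R$ carries more than $D|J|$. By (3.1), that edge persists on $J$. □

The second lemma shows that $\Theta$ can approach a given point at only a few different scales.

LEMMA 2. *If $\tau\in\Omega$, $\theta\in\Theta$ and $\theta\ne\tau$, then some edge $e$ with $x_e(\tau)>0$ satisfies*

$$x_e(\tau)/D\le|\theta-\tau|\le m\,x_e(\tau).$$

PROOF. Choose $S$ for $\theta$ as in (3.2). The net flow out of $S$ at $\tau$ is $(\tau-\theta)d(S)$. Hence some edge $e$ crossing $S$ has $x_e(\tau)\ge|\theta-\tau|/m$. Since $x_e(\theta)=0$, the other inequality follows from (3.1). □

We now prove the theorem. Let $f(g)$ be the maximum of $|\Theta\cap I|$ over the intervals with $g(I)\le g$, and let it be $0$ if there are none.

Suppose first that $g(I)=0$. Then $I$ has at most $k$ blocks. For $\theta\in\Theta\cap I$, the set $S$ of (3.2) is a union of blocks of $I$, and it determines $\theta$. Hence $f(0)\le2^k$.

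Suppose next that $g(I)\ge1$. For each plain block $R$, take the point of $I$ nearest to $\tau_R$, and let $Z$ be the set of these points. Then $|Z|\le m$, and $|\theta-\tau_R|\ge\operatorname{dist}(\theta,Z)$ for all $\theta\in I$ and all plain blocks $R$. For $\tau\in Z$, let $I_\tau$ be the closed interval of points of $I$ for which $\tau$ is a nearest point of $Z$.

Let $\gamma=1+1/(2mD)$. Consider the nonempty intervals of the form

$$J=I_\tau\cap[\tau+r,\ \tau+\gamma r]\qquad\text{or}\qquad J=I_\tau\cap[\tau-\gamma r,\ \tau-r], \tag{5}$$

where $\tau\in Z$, $x_e(\tau)>0$, and $r=\gamma^ix_e(\tau)/D$ for an integer $i$ with $0\le i\le\log_\gamma(mD)$. By Lemma 2, these intervals cover $(\Theta\cap I)\setminus Z$. Since $\ln\gamma\ge1/(3mD)$, there are at most $2m^2(1+3mD\ln(mD))$ of them.

Each such $J$ has length at most $r/(2mD)$ and is at distance at least $r$ from $Z$. By Lemma 1, no plain block of $I$ is a block of $J$. Every plain block of $J$ is therefore a union of at least two plain blocks of $I$, and so $g(J)\le g(I)/2$.

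Let $Q=6m^3D\ln(2mD)$. Then $Q\ge m+2m^2(1+3mD\ln(mD))$. Hence for $g\ge1$,

$$f(g)\le Q\cdot\max\bigl(2^k,\ f(\lfloor g/2\rfloor)\bigr).$$

Since $g(\Omega)\le m$, the bound (4) follows. □

Zadeh's examples have $D=1$ and $k=m-1$, so exponential dependence on $k$ is unavoidable. We next show that the logarithm in the exponent is also needed.

THEOREM 2. *For the complete directed graph and $d=\mathbf1$, there is a vector $b$ for which $P$ has a monotone path with $m^{\Omega(\log m)}$ extreme points, all with $\theta>0$.*

PROOF. Write $b=-a$, and call $a_u$ the *threshold* of $u$. Given an undirected spanning tree, we route the supplies along it, using each edge in the direction required. The flow on $e$ is zero exactly when $\theta$ is the mean threshold of $S_e$.

A *schedule* is a spanning tree that changes finitely often as $\theta$ increases. It begins and ends as the star centered at the root, and each change replaces an edge whose flow is zero. An *event* is a value of $\theta$ at which some edge of the current tree has zero flow.

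The flow of a schedule is continuous in $\theta$. It is an extreme point of $P$ at each event, and it moves along a one-dimensional face between consecutive events. Thus the events form a monotone path. Adding a constant to all thresholds makes them positive.

Given a schedule with $r$ non-root vertices, thresholds $a'$ and $N$ events, we construct one with $15r$ non-root vertices and at least $rN$ events. Starting from $r=N=1$, this yields at least $15^{j(j-1)/2}$ events on $15^j$ vertices. That proves the theorem, since spare vertices may remain leaves of the root.

*The vertices.* Let $\varepsilon>0$ be sufficiently small. We take vertices $1,\dots,3r$, with $a_u=u+2\varepsilon a'_u$ for $u\le r$ and $a_u=u$ otherwise. For $t=2,\dots,6r$ we add two *helpers* $h_t$ and $h'_t$, with thresholds $t/2-1/8$ and $t/2+1/8$. This makes fewer than $15r$ vertices.

Let $W_t$ consist of those $u\in\{1,\dots,3r\}$ for which $t-u\in\{1,\dots,3r\}$. It is partitioned into *groups* $\{u,t-u\}$, at most one of which is a singleton. Each group has mean threshold $t/2+O(\varepsilon)$. We call its smallest element its *handle*. Let $M_t$ be the matching formed by the two-element groups.

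For $1\le t\le6r$, the sets $W_t$ and $W_{t+1}$ differ in a single vertex $w_t$. Moreover, $M_t\cup M_{t+1}$ is a path on $W_t\cup W_{t+1}$ that ends at $w_t$. For example, if $t\le3r$ the path is $t,1,t-1,2,\dots$. Let $T_t$ consist of this path, an edge from $w_t$ to the root, and an edge to the root from each vertex not on the path. Both $T_1$ and $T_{6r}$ are the star.

We pass from $T_{t-1}$ to $T_t$ during the interval $[t/2-1/8,\ t/2+1/8]$, in three stages. Both trees contain $M_t$, and in both of them every non-root vertex outside $W_t$ is a child of the root. The edges of $M_t$ are kept throughout.

*Stage 1.* Order the groups as $G_1,\dots,G_p$, so that each follows all of its descendants in $T_{t-1}$. Let $U_i=\{h_t\}\cup G_1\cup\dots\cup G_i$. Its mean threshold is

$$\mu_i=\frac t2-\frac1{8|U_i|}+O(\varepsilon),$$

and so $\mu_0<\mu_1<\dots<\mu_p$.

At $\mu_0$ we detach $h_t$ from the root and join it to the handle of $G_1$. At $\mu_i$, for $i\ge1$, the edge joining $G_i$ to its parent cuts off exactly $U_i$, and hence has zero flow. We replace it by an edge from $h_t$ to the handle of $G_{i+1}$, or to the root if $i=p$. Afterwards $h_t$ is a child of the root, and every handle is a child of $h_t$.

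*Stage 2.* This stage takes place within $O(\varepsilon)$ of $t/2$. Its purpose is to make every handle a child of $h'_t$. Ordinarily, we move each handle when the flow on its edge to $h_t$ becomes zero.

If $2r+1\le t\le3r+1$, we treat the groups $\{u,t-u\}$ with $u\le r$ differently. Here $r<t-u\le 3r$. At $\theta=t/2+\varepsilon\theta'$, such a group has net supply $2\varepsilon(\theta'-a'_u)$. We may therefore run the given schedule on the handles $1,\dots,r$, with $h_t$ and $h'_t$ both representing its root. New edges to that root are attached to $h'_t$. Each of the $r$ initial edges is either removed at zero flow, or is present at the end with its flow reversed. In either case its flow vanishes at some time, and we then move it from $h_t$ to $h'_t$. This run produces $N$ events.

*Stage 3.* The substitution $\theta\mapsto t-\theta$, $a\mapsto t-a$ reverses time and all flows, and gives $h'_t$ the threshold of $h_t$. So we may apply Stage 1 to $T_t$ and $h'_t$, and run it backwards. This takes us from the end of Stage 2 to $T_t$.

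The given schedule has been run $r+1$ times in disjoint intervals, as required. □

## 4. The Linear Parametric Algorithm

In this section $d=\mathbf1$. We assume that there is no negative cost cycle, and that every vertex has a directed path to the root. The latter can be arranged with artificial edges of large cost.

(6.0) Start with a tree of shortest paths to the root. It is dual feasible, and all of its edges are upward.

(6.1) If no upward edge has $b(S_e)<0$, stop; the tree is optimal. Otherwise, let $e$ be an upward edge that maximizes $-b(S_e)/|S_e|$.

(6.2) If no edge enters $S_e$, stop; (1) is infeasible. Otherwise, replace $e$ by an edge entering $S_e$ with minimum reduced cost, and return to (6.1).

Ties in (6.1) are broken lexicographically. That is, we replace $b$ by $b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$ for a sufficiently small $\varepsilon>0$. Ties in (6.2) are broken arbitrarily.

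THEOREM 3. *For all real $b$ and $c$ satisfying the assumptions above, algorithm (6) solves (1) in at most $m^{(4+o(1))\log_2m}$ pivots.*

PROOF. After the perturbation, the numbers $-b(S)/|S|$ are distinct for distinct nonempty sets $S$. The initial tree is feasible for $b+\theta\mathbf1$ when $\theta$ is large. As $\theta$ decreases, the flows on upward edges decrease and those on downward edges increase. Hence a feasible tree stays feasible down to the maximum value $\theta^*$ in (6.1).

If $\theta^*\le0$, the tree is feasible for (1). Otherwise, (6.2) is an ordinary dual simplex pivot, and it preserves dual feasibility. The new tree carries the same flow at $\theta^*$. Its only edge with zero flow is the entering edge, which is downward. Hence the next value of $\theta^*$ is strictly smaller.

Each pivot thus occurs at an extreme point of $P$, and these points form a monotone path. Theorem 1 applies. □

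REMARK. Let $x$ be the basic flow for (1) itself. Rule (6.1) selects the edge that maximizes $-x_e/|S_e|$, and the pivot lowers the dual variables on $S_e$ by a common amount. Thus (6) is the dual steepest-edge rule, with lengths measured in the $\ell_1$ norm of the vertex potentials. It uses no scaling, no randomness and no record of earlier pivots.

### Finding a Feasible Flow

Theorem 1 makes no use of costs. It therefore also covers the Phase I problem

$$\text{Minimize }\theta\quad\text{subject to}\quad Ax-\theta\mathbf1=b,\ \ x\ge0,\ \ \theta\ge0. \tag{7}$$

THEOREM 4. *From any feasible basis of (7), and under any pivot rule, the primal simplex method makes at most $m^{(4+o(1))\log_2m}$ nondegenerate pivots. With the lexicographic ratio test and any choice of improving columns, this bounds the total number of pivots.*

PROOF. The distinct points visited with $\theta>0$ form a monotone path on $P$, and every nondegenerate pivot starts at one of them. A lexicographic run is a nondegenerate run for a perturbed right-hand side, and (4) does not depend on $b$. □

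## 5. Lower Bounds in the Presence of Costs

In Theorem 2 we were free to choose the entering edges. In algorithm (6) the costs choose them, so a different construction is needed.

Let $\operatorname{val}(\theta)$ be the optimal cost for the supplies $b+\theta d$. The dual problem maximizes $(b+\theta d)y$ over the potentials $y$ with $y_0=0$ and $y_u-y_v\le c_{uv}$ for all edges $(u,v)$. The function $\operatorname{val}$ is linear wherever one basis is optimal. Hence any parametric simplex algorithm must pivot at each of its breakpoints.

THEOREM 5. *Let $d=\mathbf1$. There are instances with $m$ non-root vertices, and with integral $b$ and $c$ whose entries have $O(\log^2m)$ bits, for which $\operatorname{val}$ is finite and has $m^{\Omega(\log m/\log\log m)}$ breakpoints with $\theta>0$.*

PROOF. At first we allow the rates to be arbitrary positive integers. A *certificate* is a triple $(\theta,x,y)$ with the following properties.

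- The flow $x$ is feasible for the supplies $b+\theta d$, and $\theta\in[0,1]$.
- The potentials $y$ are dual feasible, and $|y_v|<1$ for all $v$.
- The edges with positive flow are tight for $y$, and they connect all vertices.

By complementary slackness, $y$ is then the unique dual optimum at $\theta$. Thus $N$ certificates with distinct potentials give at least $N-1$ breakpoints in $(0,1)$.

Fix an integer $s\ge3$, and let $q=2^s$ and $\lambda=s+1$. Each non-root vertex will be labelled *large* or *small*, and every large vertex will have rate at least $q$. Let $\sigma$ be the total rate of the small vertices.

LEMMA 3. *Suppose that an instance with $p$ large vertices has $N$ certificates with distinct potentials. Then there is an instance with $qN$ such certificates and with $p+2s+1$ large vertices. Its small vertices have total rate at most*

$$(2s+1)\sigma+(2s+1)q+2pq. \tag{8}$$

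*The rates of the old large vertices grow by a factor of at most $\lambda$, and the new large vertices have rate $\Delta=16q(q+\lambda\sigma)$.*

PROOF. Let $\varepsilon\le1/8$ be the largest power of $1/2$ for which $\lambda\varepsilon\sum_v(|b_v|+d_v)\le1$. We call the new parameter $\varphi$. For each old certificate $(\theta,x,y)$ and each $t\in\{0,\dots,q-1\}$, we produce a certificate at $\varphi=t+\varepsilon\theta$. We use two kinds of auxiliary vertices, all of them small and of rate $1$.

A *weight* $w$ has negative supply and only incoming edges. It *rests on* a vertex $u$ if there is an edge $(u,w)$ of cost $0$. It rests on the *height* $h$ if there is an edge $(0,w)$ of cost $-h$. We give it the largest of the potentials or heights on which it rests, and we meet its demand along tight edges.

A *float* $w$ has positive supply and only outgoing edges. It is *tied to* a vertex $u$ by an edge $(w,u)$ of cost $0$, and to the height $h$ by an edge $(w,0)$ of cost $h$. We give it the smallest of these potentials or heights, and we send its supply along a tight edge.

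*Clocks.* Given heights $h_0<\dots<h_{q-1}$, a *clock* is a large vertex $z$ with supply $\Delta/2+\Delta\varphi$, together with weights $w_0,\dots,w_{q-1}$. The weight $w_i$ has supply $\varphi-\Delta$, and it rests on $z$ and on $h_i$.

At $\varphi=t+\varepsilon\theta$ we give $z$ the potential $h_t$. The weights with $i<t$ are served by $z$, those with $i>t$ by the root, and $w_t$ by both. Suppose that $z$ sends a net amount $\xi$ along its other edges, where $|\xi|\le\Delta/8$. The flow on $(z,w_t)$ is then

$$\Delta/2+\Delta\varepsilon\theta+t\varphi-\xi\ \in\ [\,3\Delta/8,\ 3\Delta/4+q^2\,].$$

Since $\Delta\ge16q^2$, this lies strictly between $0$ and the demand $\Delta-\varphi$ of $w_t$. Hence both edges into $w_t$ carry positive flow.

We introduce $2s+1$ clocks. The *frame* has heights $h_t=4t$. For $0\le j<s$ and $\alpha\in\{0,1\}$, the *switch* $z_{j\alpha}$ has $h_t=4t-1$ if bit $j$ of $t$ equals $\alpha$, and $h_t=4t+1$ otherwise.

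*The old network.* We keep its edges and costs, with the frame in place of the old root. Each old vertex $v$ receives the potential $4t+y_v$, and the old edges receive the flow $\lambda\varepsilon x$. For the frame, this gives $|\xi|\le1$. We must arrange that the supply of $v$, together with that of the auxiliary vertices currently attached to it, equals

$$\lambda\varepsilon(b_v+\theta d_v)=\lambda\varepsilon b_v+\lambda d_v(\varphi-t). \tag{9}$$

*Small vertices.* An old small vertex $v$ receives the supply $\lambda\varepsilon b_v+sq+(\lambda d_v-s)\varphi$. For each $j$ and $\alpha$, we add a weight with supply $\varphi-q-\alpha2^j\lambda d_v$ that rests on $v$ and on $z_{j\alpha}$.

Since $|y_v|<1$, this weight is served by $v$ exactly when bit $j$ of $t$ equals $\alpha$. Thus $v$ serves $s$ weights, whose supplies add up to $s(\varphi-q)-t\lambda d_v$. This gives (9). The other weights are served by switches. Each switch sends them at most

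$$\sum_{v\text{ small}}(q+q\lambda d_v)\le2q\lambda\sigma\le\Delta/8.$$

*Large vertices.* We treat these without switches, which keeps $\Delta$ independent of their rates. An old large vertex $v$ receives the supply $\lambda\varepsilon b_v-(q-1)+(\lambda d_v-q+1)\varphi$. Its rate is still at least $q$. For $i=1,\dots,q-1$ we add

- a weight with supply $1+\varphi-\lambda d_v$, resting on $v$ and on the height $4i-2$; and
- a float with supply $1+\varphi$, tied to $v$ and to the height $4i-2$.

The weights with $i\le t$ and the floats with $i>t$ are attached to $v$, and the others to the root. The supplies attached to $v$ add up to $(q-1)(1+\varphi)-t\lambda d_v$. This again gives (9).

The flow is now feasible, the potentials are dual feasible, and the edges with positive flow are tight and connect all vertices. The new potentials determine $t$ and $y$, and they are less than $4q$ in absolute value. Divide the costs and potentials by $4q$, and divide the supplies, the flows and $\varphi$ by $q$. The rates are unchanged, and we obtain $qN$ certificates with distinct potentials.

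Finally, an old small vertex and its weights have total rate $\lambda d_v+s\le(2s+1)d_v$. The clocks have $(2s+1)q$ weights, and each old large vertex has fewer than $2q$ auxiliary vertices. This gives (8). □

Begin with the instance that consists of the root alone, and apply Lemma 3 a total of $K=\lfloor s/\log_2(2s+1)\rfloor$ times. Throughout, $p\le(2s+1)K$. Since $(2s+1)^K\le q$, relation (8) keeps $\sigma$ at most $2^{O(s)}$. The same bound then holds for $\Delta$, for the large rates, and for the total rate. The number of certificates is

$$q^K=2^{\Omega(s^2/\log s)}.$$

To make all rates equal to $1$, give each vertex $v$ the supply $b_v-(d_v-1)+\theta$, and tie to it $d_v-1$ floats of supply $1+\theta$. This preserves the certificates, and the number of non-root vertices becomes the former total rate. We may thus take $s=\Theta(\log m)$, and reach exactly $m$ vertices by tying further floats to the root. We also add edges of cost $1$ to and from the root wherever they are missing. These preserve the certificates and make $\operatorname{val}$ finite everywhere.

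At every stage the entries of $b$ and $c$ are at most $2^{O(s)}$ in absolute value, and $\varepsilon\ge2^{-O(s)}$. Hence the final data have a common denominator $2^{O(sK)}$. Clearing it rescales $\theta$ and leaves integers of $O(\log^2m)$ bits. □

On these instances the algorithm of Orlin (1983) makes $O(m^2\log^2m)$ pivots.

### Other Directions

We now show that no other fixed direction does substantially better. We use two published results.

(10.1) (Zadeh (1973); see also Disser and Skutella (2019).) For each $r$ there is a network with $O(r)$ vertices and edges, and with nonnegative integral capacities and costs of $O(r)$ bits, in which the minimum cost of a source-to-sink flow has $2^{\Omega(r)}$ breakpoints as a function of the flow value.

(10.2) (Erdős and Rado (1960).) Any family of more than $\ell!\,M^\ell$ sets of size $\ell$ contains $M$ sets whose pairwise intersections all coincide.

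THEOREM 6. *For every nonzero $d\in\mathbb R^m$ there are a network, costs $c$ and a real vector $b$ for which $\operatorname{val}$ has $m^{\Omega(\log m/\log\log m)}$ breakpoints in $(0,1)$. The implied constant does not depend on $d$.*

PROOF. Call an instance *$L$-bounded* if it has at most $2^L$ vertices, has no negative cycle, has edges to and from the root at every other vertex, and has integral $b$, $c$ and $d$ with entries at most $2^L$ in absolute value. Let $\ell=8L+5$. We claim that changing each rate of such an instance by at most $2^{-\ell}$ does not reduce the number of breakpoints.

The breakpoints have the form $-b(S)/d(S)$, so they are at least $2^{-4L}$ apart. The slopes of $\operatorname{val}$ are integers. With $\delta=2^{-4L-1}$, each breakpoint $\theta$ therefore satisfies

$$\operatorname{val}(\theta-\delta)-2\operatorname{val}(\theta)+\operatorname{val}(\theta+\delta)\ge\delta.$$

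These three arguments are at most $2^{2L+1}$ in absolute value, and all dual feasible potentials are at most $2^L$ in absolute value. Hence the change of rates alters each of the three values by at most $2^{4L+1-\ell}<\delta/4$. Each of the disjoint intervals $(\theta-\delta,\theta+\delta)$ thus still contains a breakpoint. This proves the claim.

Let $m$ be large, and let $M=\lceil\sqrt m\,\rceil$. We use two instances. The first is that of Theorem 5 on $M$ vertices. The second is that of (10.1) with $r=\lceil\log^2m\rceil$. In it we remove the capacities, take the sink as the root, and add expensive edges to and from the root. Its source has rate $1$, and its other vertices have rate $0$. Both instances are $L$-bounded for some $L=O(\log^2m)$, and both have enough breakpoints.

A set of vertices joined by edges of cost $0$ in both directions acts as one vertex, whose rate is the sum of theirs. Unused vertices can be merged with the root in the same way. Multiplying $d$ by a nonzero constant does not affect the number of breakpoints, so we assume that an entry of largest absolute value equals $1$.

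Suppose that at least $m/2$ entries satisfy $|d_i|\le2^{-\ell}$. We then build the second instance on these vertices, with a vertex of rate $1$ as its source, and apply the claim.

Otherwise, at least $m/(4\ell)$ entries have the same sign and lie within a factor of $2$ of each other. Rescale $d$ so that they lie in $[1,2]$. These vertices have at least $(m/(4\ell^2))^\ell$ subsets of size $\ell$, each of total rate in $[\ell,2\ell]$. Divide this range into $\ell2^\ell\le4^\ell$ intervals of length $2^{-\ell}$. One of them contains the rates of at least

$$\bigl(m/(16\ell^2)\bigr)^\ell>\ell!\,M^\ell$$

subsets. Apply (10.2), and delete the common intersection. We obtain $M$ disjoint nonempty sets whose total rates are at least $1$ and differ by at most $2^{-\ell}$. After a further rescaling, all of these rates are within $2^{-\ell}$ of $1$. We use these sets as the vertices of the first instance, and apply the claim.

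In either case, adding a multiple of $d$ to $b$ and then scaling $b$ moves all breakpoints into $(0,1)$. □

### Some Concluding Remarks

Algorithm (6) is not competitive in the worst case with the polynomial algorithms cited above. Its interest is that the bound comes from the polyhedron alone. By Theorem 6, the direction $\mathbf1$ is the best fixed direction, up to a factor of $O(\log\log m)$ in the exponent.

For arbitrary monotone paths, Theorems 1 and 2 agree up to a constant in the exponent. For the number of breakpoints of $\operatorname{val}$, we do not know whether the factor $\log\log m$ can be removed. Theorem 6 also leaves open whether a direction computed deterministically from $b$ alone can guarantee a polynomial number of pivots.

## REFERENCES

Blanchard, M., J. A. De Loera and Q. Louveaux (2021). On the length of monotone paths in polyhedra. *SIAM Journal on Discrete Mathematics* 35. arXiv:2001.09575.

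Carstensen, P. J. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan.

Chvátal, V. (1983). *Linear Programming*. W. H. Freeman, New York.

Dadush, D. and N. Hähnle (2016). On the shadow simplex method for curved polyhedra. *Discrete & Computational Geometry* 56, 882-909.

Disser, Y. and M. Skutella (2019). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms* 15. arXiv:1311.5935.

Erdős, P. and R. Rado (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35, 85-90.

Gass, S. and T. Saaty (1955). The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly* 2, 39-45.

Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. thesis, University of California, Berkeley.

Mulmuley, K. and P. Shah (2001). A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63, 253-267.

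Orlin, J. B. (1983). A polynomial-time parametric simplex algorithm for the minimum cost network flow problem. Working Paper 1484-83, Sloan School of Management, MIT.

Orlin, J. B. (1984). Genuinely polynomial simplex and non-simplex algorithms for the minimum cost flow problem. Working Paper 1615-84, Sloan School of Management, MIT.

Orlin, J. B. (1997). A polynomial time primal network simplex algorithm for minimum cost flows. *Mathematical Programming* 78, 109-129.

Orlin, J. B., S. A. Plotkin and É. Tardos (1993). Polynomial dual network simplex algorithms. *Mathematical Programming* 60, 255-276.

Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5, 255-266.
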